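\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\R}{\mathcal R}
\newcommand{\win}{\mathrm{win}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\pts}{\mathrm{pts}}
\newcommand{\mov}{\mathit{mov}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\aud}{\mathit{aud}}
\newcommand{\esc}{\mathit{esc}}
\newcommand{\tst}{\mathit{tst}}
\newcommand{\rsp}{\mathit{rsp}}
\newcommand{\own}{\mathit{own}}
\newcommand{\sw}{\mathit{sw}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Subgame-Perfect Nash Equilibria of Sequential Voting:\\
a Dichotomy for Pure Scoring Rules with Moderate Scores}
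\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study elections in which voters with commonly known strict preferences cast
unrestricted ballots one at a time, a positional scoring rule selects the winner,
and ties are broken by a given order of the candidates.
Call a scoring rule \emph{moderate} if its scores are efficiently computable integers
bounded by a polynomial in the number of distinct scores; examples are
Borda, truncated Borda, $k$-approval, $k$-veto and best--worst voting.
We show that the subgame-perfect winner can be computed in polynomial time under Veto,
whereas recognizing it is $\PSPACE$-complete under every moderate rule
that is neither constant nor Veto once there are sufficiently many candidates.
This gives a complete dichotomy for moderate pure scoring rules.
The results hold with or without abstention, and the hardness proof extends to Approval voting.
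\end{abstract}

\section{Background}
Our model is the Stackelberg voting game of \citet{XC10}, with optional abstention.

\subsection{Basic Setup}
There are $m$ candidates and $n$ voters, and each voter has a strict preference order over the candidates.
A \emph{scoring rule} $\R$ specifies, for each $m$, integers
$\alpha_1\ge\dots\ge\alpha_m=0$ that can be computed in time polynomial in $m$.
We write $D=\alpha_1$.
A ballot is an arbitrary ranking of the candidates, and gives $\alpha_i$ points to the candidate in position $i$.
The candidate $c$ with the largest total score $s(c)$ wins.
Ties are broken by an order of the candidates that is part of the input.
Our arguments apply whether or not voters may abstain.

\emph{Veto} is the rule with $\alpha_1=\alpha_{m-1}>0$.
A rule is \emph{moderate} if there is a constant $\kappa$ such that $D\le r^\kappa$ for all $m$,
where $r$ is the number of distinct values among $\alpha_1,\dots,\alpha_m$.
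This covers Borda and its truncations, as well as every rule with bounded scores, such as
$k$-approval and $k$-veto (where $k$ may depend on $m$) and the best--worst rule $(2,1,\dots,1,0)$.
A rule is \emph{pure} \citep{BD10} if, up to positive affine transformations, the vector for $m+1$ candidates
arises by inserting one entry into the vector for $m$ candidates.

\subsection{Games and Equilibria}
The voters move in a fixed order. They know all preferences and see all earlier ballots.
A \emph{history} is a list of ballots of an initial segment of the voters.
As preferences are strict, backward induction shows that all subgame-perfect Nash equilibria (SPNE)
of the game that follows a history $h$ elect the same candidate, which we denote by $\win(h)$.
A sufficiently small cost of voting does not change this candidate.
The problem \textsc{$\R$-SPNE Winner} asks whether a designated candidate wins from the empty history.

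\citet{XC10} solve this problem by dynamic programming when $m$ is constant,
and raise the question of $\PSPACE$-hardness for unbounded $m$.
\citet{DE10} conjecture $\PSPACE$-completeness for Plurality with abstention and uniformly random tie-breaking.
\citet{E26} proves a variant of their conjecture in which the input limits each voter to a prefix of her ranking.
\citet{HHR14} obtain $\PSPACE$-completeness results for a different problem, in which a coalition must succeed against arbitrary ballots
of the other voters, and \citet{BDT18} study paradoxes of sequential Plurality and Approval voting.
Here we place no restrictions on ballots, and ask how the complexity depends on the rule.

\section{Main Result}

\begin{theorem}\label{thm:main}
With or without abstention, \textnormal{\textsc{$\R$-SPNE Winner}} is solvable in polynomial time if $\R$ is Veto,
and is $\PSPACE$-complete if $\R$ is moderate and $\alpha_{m-1}<\alpha_1$ for all sufficiently large $m$.
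\end{theorem}

If a vector has two entries below its maximum, this remains true after inserting an entry.
We therefore obtain the following dichotomy.

\begin{corollary}
Let $\R$ be a moderate pure scoring rule. If each of its vectors is constant or Veto, then
\textnormal{\textsc{$\R$-SPNE Winner}} is in $\mathsf P$. Otherwise, it is $\PSPACE$-complete.
\end{corollary}

We begin with the two upper bounds.

\begin{proposition}\label{prop:in}
\textnormal{\textsc{$\R$-SPNE Winner}} is in $\PSPACE$.
\end{proposition}
\begin{proof}
As for Plurality \citep{DE10,E26}, we evaluate the game tree depth first.
At each of its $n$ levels we store the current ballot and the best winner found so far.
\end{proof}

For Veto, we reduce the game to successive elimination \citep{M78},
which is solved by sincere play in reverse order \citep{M81}. We include the short proof of the latter fact.

\begin{proposition}\label{prop:veto}
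Under Veto, the SPNE winner can be computed in polynomial time.
\end{proposition}
\begin{proof}
Give each candidate $c$ tokens $(c,0),(c,1),\dots$, and sort all tokens by their second coordinate and then by the tie-breaking order.
Let a veto against $c$ remove the first remaining token of $c$. The winner then owns the first token that remains at the end.
With $r$ voters left, let $M$ be the multiset of owners of the first $r+1$ remaining tokens.
A veto against $c\in M$ deletes a copy of $c$ from $M$, and any other action deletes the owner of the last of these tokens.
Thus each voter deletes one element of her choice, and the survivor wins.

Treat copies as distinct and ranked consecutively.
We claim that the equilibrium survivor is found by letting the voters, from last to first, each delete her worst element.
Assume this for the voters after the current one, and let $g(M')$ be what their reverse deletions leave of a set $M'$.
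Deleting the worst element preserves inclusion, and hence so does $g$.
The set $g(M)$ has two elements, so every deletion by the current voter leads to one of them,
and deleting either leads to the other. She therefore obtains the one she prefers.
\end{proof}

Hardness is shown by reduction from the $\PSPACE$-complete problem \citep{SM73} of evaluating a formula
\[
\Phi=\exists x_1\forall x_2\cdots\exists x_\nu\ (C_1\wedge\dots\wedge C_\mu),
\]
where $\nu$ is odd and $C_1,\dots,C_\mu$ are clauses.
An assignment to $x_1,\dots,x_\nu$ is \emph{good} if it satisfies all clauses.
For $i<\nu$, an assignment to $x_1,\dots,x_i$ is \emph{good} if neither of its extensions to $x_{i+1}$ is good.
Then $\Phi$ is true if and only if some assignment to $x_1$ is good.

In Section~\ref{sec:together} we fix integers $j\ll m$, both polynomial in $|\Phi|$.
The vector for $m$ candidates is then of one of three kinds:
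\[
\begin{array}{ll}
\text{\emph{Plurality-like:}} & \alpha_1>\alpha_2=\alpha_{m-j},\\
\text{\emph{Veto-like:}} & \alpha_1=\alpha_2=\alpha_{m-j},\\
\text{\emph{Borda-like:}} & \alpha_2>\alpha_{m-j}.
\end{array}
\]
In each case we build an election with a candidate $f$ who wins if and only if $\Phi$ is false.
It starts with \emph{openers}, who have the same preferences and like $f$ best.
They are followed by $N$ \emph{middle voters} and then by the \emph{final voters}.
The openers lose unless they create approximately the scores we need,
and from these scores the middle voters play a game that evaluates $\Phi$.

The idea of a late group of voters who can enforce a fallback outcome comes from the guard voters of \citet{E26}.
In that construction, ballot restrictions prevent a voter from interfering with the gadgets of others.
Ours must deter such interference by credible threats, using whatever scores the rule provides.

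\subsection{Two Basic Lemmas}
A \emph{block} is a run of consecutive voters with the same preferences. It acts as a single player, and its ballots form a \emph{move}.
A \emph{group} is a set of candidates that are consecutive in every preference order; we treat it as a single outcome.
Once the winner is known at all histories where some last segment of voters starts, we may regard these histories as terminal.
A candidate is \emph{electable} at $h$ if some continuation of $h$ elects it.
To prove $\win(h)=c$, it suffices to find a continuation that elects $c$ and along which no block
can move to a history whose winner it prefers to $c$. We write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem:path}
Let $h'$ extend $h$, and let $X$ be a set of candidates with $\win(h')\in X$.
Suppose that, among the candidates electable at $h$, every voter who moves between $h$ and $h'$
prefers those in $X$ to those outside $X$. Then $\win(h)\in X$.
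\end{lemma}
\begin{proof}
Going backwards from $h'$, each voter has a ballot that leads to a winner in $X$, so her best ballot does too.
\end{proof}

The \emph{lead} over $c$ is $s(f)-s(c)$.
Suppose that the election ends with a block of $W$ \emph{closers}, who like $f$ least, and that $f$ wins all ties.
We call the closers' preference order the \emph{priority order}.
The \emph{level} of $c\ne f$ is $s(f)-s(c)-DW$, and $c$ is \emph{alive} if its level is negative when the closers start.
The second part of the next lemma is where Veto differs from the other rules.

\begin{lemma}\label{lem:closers}
Candidate $f$ wins if and only if no candidate is alive.
If $\alpha_{m-1}<\alpha_1$, all levels are at least $-W/m$, and some candidate is alive,
then the alive candidate of highest priority wins.
\end{lemma}
\begin{proof}
The closers can make $c$ beat $f$ if and only if $c$ is alive, namely by ranking $c$ first and $f$ last.
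Under the further assumptions, an alive $c$ trails each candidate other than $f$ by less than $W/m$ points.
By rotating these candidates through position $m-1$, the closers make $c$ gain at least $\lfloor W/(m-2)\rfloor$ points on each of them.
This is at least $W/m$, as we always take $W$ to be a multiple of $m$.
\end{proof}

For Veto-like and Borda-like vectors, the final voters are closers and $W\ge 2mDN$.
If $f$ wins after a move of the openers, then this move leaves all levels at least $-DN$, and the same holds for the moves we prescribe to them.
Lemma~\ref{lem:closers} then applies in every continuation.

\section{Plurality-Like and Veto-Like Vectors}

\subsection{The Pledge Game}
Under these vectors, we will arrange that a voter must divide her support among certain outcomes, called \emph{nodes}.
Each node needs essentially all the support available after its deadline, so support given earlier postpones that deadline.
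This allows early voters to record a truth value for later voters to read.

The nodes are \emph{listed} as $r_1,a_1,\dots,r_\nu,a_\nu,c_1,\dots,c_\mu$, followed by the $2\nu$ literals.
Node $a_i$ stands for the clause $x_i\vee\overline x_i$ and is an \emph{objection} to $r_i$.
Nodes $c_1,\dots,c_\mu$ stand for the clauses of $\Phi$ and are further objections to $r_\nu$.

Let $w=2\nu+10$ and $w'=(\nu+1)(w+2)$.
The blocks are, in this order, \emph{movers} $\mov_1,\dots,\mov_\nu$ of weight $w+2$, a mover $\mov_{\nu+1}$ of weight $w'$,
a \emph{reader} $\rd_\lambda$ of weight $w'$ for each literal $\lambda$ in list order,
and a last block whose weight is twice that of all others together. Let $T$ be the total weight.

The \emph{default order} prefers nodes listed earlier, except that each $r_i$ comes just after its objections.
For $1\le i<\nu$, block $\mov_{i+1}$ moves $r_{i+1}$ to just before $r_i$.
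Block $\rd_\lambda$ moves the objections containing $\lambda$ to just after $\lambda$.
Block $\mov_{\nu+1}$ and the last block use the default order.
All blocks after $\mov_1$ place a common set of \emph{favorites} above the nodes, and all other candidates below the nodes.
The preferences of $\mov_1$ are specified later.

Every move \emph{pledges} non-negative amounts to the nodes, with sum at most the weight of the block.
Let $y_v$ be the amount pledged to $v$ so far, and let the \emph{time} be the weight of the blocks that have moved.
The \emph{deadline} $t(v)$ is $i(w+2)$ for $r_i$ and its objections.
For a literal $\lambda$, it is the starting time of $\rd_\lambda$ minus $w$.
The \emph{slack} of $v$ is $t(v)+y_v$ minus the time. It never increases, and $v$ has \emph{expired} if its slack is below $-2$.
If one node ends with non-negative slack, then all others have expired, since all deadlines are at most $T/3$.

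Our elections will declare some nodes \emph{open} at each history, so that the following properties hold.
\begin{itemize}
\item[(P1)] An expired node does not win. In a play where a node wins, all nodes listed after it are open throughout.
\item[(P2)] Let $v$ be open. Split the weight of each remaining block into integer pledges so that $v$ ends with non-negative slack.
Then some continuation makes these pledges, keeps $v$ open, and elects~$v$.
\end{itemize}

\begin{lemma}\label{lem:pledge}
Let $h_1$ be a history just after $\mov_1$. Assume that, if no favorite is electable at $h_1$, then (P1) and (P2) hold from $h_1$ on.
\begin{itemize}
\item[(1)] If $\win(h_1)=r_1$, then $\Phi$ is true.
\item[(2)] If at $h_1$ no favorite is electable, $r_1$ is open, and $y_\lambda\ge w$ for the true literal $\lambda$ of a good assignment to $x_1$, then $\win(h_1)=r_1$.
\end{itemize}
\end{lemma}
\begin{proof}
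If a favorite is electable, then a favorite wins by Lemma~\ref{lem:path}, so assume that none is. We will use the following observation:
\begin{itemize}
\item[($*$)] a node with $y_v\le\nu(w+2)+2$ has expired once a block of weight $w'$ has moved entirely after its deadline.
\end{itemize}
Call an assignment \emph{recorded} if $y_\lambda\ge w$ for all its true literals.
We prove two claims about a history $h$ just after $\mov_i$, by backward induction on $i$. The case $i=1$ is the lemma.
\begin{itemize}
\item[(A$_i$)] If a good assignment to $x_1,\dots,x_i$ is recorded and $r_i$ is open, then $\win(h)=r_i$.
\item[(B$_i$)] If an assignment to $x_1,\dots,x_{i-1}$ is recorded and $\win(h)=r_i$, then this assignment has a good extension to $x_i$.
\end{itemize}

For (A$_i$), note that the nodes other than the true literals have received at most $2\nu$.
Follow the continuation that pledges everything to $r_i$.
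The nodes listed before $r_i$ have already expired, and the objections to $r_i$ expire during the move of $\mov_{i+1}$.
Hence only $\mov_{i+1}$ could gain by deviating, and only by obtaining $r_{i+1}$ or an objection to $r_i$.
The former is excluded by (B$_{i+1}$).
Suppose that an objection $c$ wins after a deviation, and take a true literal $\lambda$ in $c$.
In the ensuing equilibrium play, the nodes other than $c$ receive at most $t(c)+2$,
and at the turn of $\rd_\lambda$ the node $\lambda$ is open and has non-negative slack.
From there, follow instead the continuation that pledges everything to $\lambda$.
During the move of $\rd_\lambda$, node $c$ expires because its slack is at most $t(c)$, and all other nodes listed before $\lambda$ expire by ($*$).
Then $\lambda$ wins by Lemma~\ref{lem:path}. Since $\rd_\lambda$ prefers $\lambda$ to $c$, this is a contradiction.

For (B$_i$), all nodes listed after $r_i$ are open at $h$, and the nodes other than the recorded true literals have received at most $w+2\nu$ in total.
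Suppose that some objection to $r_i$ has $y_\lambda<w-2$ for all its literals. Let $c$ be the first one, and follow the continuation that pledges everything to $c$.
After $\mov_{i+1}$, the nodes listed before $r_i$ have slack at most $w+2\nu-2(w+2)<-2$.
The objections to $r_i$ listed before $c$ have expired too: if there are any, then $c\ne a_i$, so a literal of $x_i$ has received at least $w-2$ and they have received at most $2\nu+2$.
A reader of a literal $\lambda$ in $c$ prefers to $c$ only nodes listed up to $\lambda$.
At its turn these have expired, by ($*$) and because $y_\lambda<w-2$.
Thus $\mov_{i+1}$ can obtain $c$, contradicting $\win(h)=r_i$.

Hence every objection to $r_i$ has a literal with $y_\lambda\ge w-2$.
Extend the assignment by making such a literal of $a_i$ true.
Every false literal has received at most $2\nu+2<w-2$, so for $i=\nu$ all clauses are satisfied.
If $i<\nu$ and the extension is not good, then it has a good extension to $x_{i+1}$.
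Block $\mov_{i+1}$ can record the latter, keeping $r_{i+1}$ open, by pledging $2$ to the true literal of $x_i$ and $w$ to that of $x_{i+1}$.
It then obtains $r_{i+1}$ by (A$_{i+1}$), a contradiction.
\end{proof}

\subsection{Plurality-Like Vectors}\label{sec:plu}
Let $\delta=D-\alpha_2>0$ and $\Gamma=\sum_{i>m-j}(\alpha_2-\alpha_i)$.
We write $\pts(c)$ for the points that a ballot gives to $c$, and regard an abstention as giving $\alpha_2$ points to everyone.
We first show how to give candidates prescribed head starts.

\begin{lemma}\label{lem:setup}
Let $K\not\ni f$ be an ordered set of candidates, and let $N$ be a multiple of $2D$.
Give each $c\in K$ a \emph{reserve} $\res(c)$, which decreases by $D-\pts(c)+\pts(f)$ with each middle ballot.
Suppose that its initial value lies in $[-1,(D+\delta)N)$ and is $0$ or $-1$ modulo $2D$.
If $m$ exceeds a fixed polynomial in $|K|,N,D,j$, we can construct openers, final voters, a tie-breaking order and a set of \emph{proper} moves of the openers
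such that, when the final voters play in equilibrium:
\begin{itemize}
\item[(1)] $f$ wins only if the openers' move is proper and every middle ballot ranks $f$ first;
\item[(2)] $f$ is electable after some proper move;
\item[(3)] after a proper move and any middle ballots, the first $c\in K$ with $\res(c)\ge0$ wins, and if there is none, then the winner is not in $K$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S$ be the set of candidates outside $K\cup\{f\}$.
The openers and middle voters together number $n'=2D|S|$, and there are $R=2\delta|S|+2\Gamma$ final voters.
Thus $DR=n'(\delta+\Gamma/|S|)$.
Write the initial reserve of $c$ as $2D\Gamma+(D+\delta)N-2Do_c-e_c$ with $e_c\in\{0,1\}$; then $0\le o_c\le N+\Gamma$.
Let $f$ lose ties exactly to the $c\in K$ with $e_c=0$.
The first $4D(N+\Gamma)$ final voters form a block $F$ that prefers $K$, in the given order, to $S$, and $S$ to $f$.
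The other final voters like $S$ best. Among the next $N+\Gamma$, exactly $o_c$ prefer $f$ to $c$, for each $c\in K$.
The remaining $W$ form a block that likes $f$ least.

Suppose that $f$ wins. Then all leads are at least $DW$ when the last block starts, and hence at least $DR-2D(R-W)$ when $F$ starts.
If the lead over some $c\in S$ were below $DR$ at that point, the final voters could elect $c$ by ranking it first and $f$ last,
since $\delta R\ge 2D(R-W)$ for large $m$. By Lemma~\ref{lem:path}, $F$ could then obtain a winner in $S$.
So all leads over $S$ are at least $DR$.
A ballot increases their average by at most $\delta+\Gamma/|S|$, with equality only if it ranks $f$ first and gives $\alpha_2$ points to each member of $K$.
All $n'$ ballots must therefore have this form.
Call the openers' move \emph{proper} if its ballots have this form and it leaves all leads over $S$ at least $DR-DN$. This proves (1).

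After a proper move, all leads are at least $DR-DN-2D\Gamma$.
A ballot decreases the lead over $c$ by at most $D$, and by at most $D-\delta$ unless it ranks $c$ first.
All candidates but at most one are ranked first in at most half of the next $N+|F|$ ballots.
By the choice of $|F|$, the leads over them exceed $D(R-|F|)$ after $F$ moves, so they cannot win.
What remains is a contest between $f$ and at most one candidate, in which each voter ranks the one she prefers first and the other last.
Consequently, $F$ can obtain $c\in K$ if and only if, at its turn, the lead over $c$ is at most $D(R-2o_c)-e_c$.
As this lead was $(n'-N)\delta$ after the openers, the condition is equivalent to $\res(c)\ge0$. This proves (3).

Finally, let all $n'$ ballots rank $f$ first and rotate $S$ through the last $j$ positions.
Then all leads over $S$ equal $DR$ and all reserves are negative, which proves (2).
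\end{proof}

We represent a unit of weight by $2D$ voters, and a ballot pledges $1/(2D)$ to the node it ranks first, if any.
The $N_0=2DT$ voters of the pledge game are the first middle voters.
A mover could cheat by giving points to $f$, which hurts every node, and then repairing the one node it needs.
To prevent this, we add more vulnerable candidates than anyone can repair.

For $l=1,\dots,N_0+1$, we append an \emph{auditor} $\aud_l$, a block of $a=2N_0$ voters, followed by an \emph{escort} $\esc_l$, a block of $4Da$ voters.
This completes the $N$ middle voters; let $n_l$ of them precede $\aud_l$.
The ordered set $K$ consists of \emph{guards} $p_2,\dots,p_j$, then the nodes, and then $q_1,Z_1,\dots,q_{N_0+1},Z_{N_0+1}$,
where $q_l$ is a candidate and $Z_l$ is a group of $jN+1$ candidates. The initial reserves are
\[
\begin{aligned}
\res(p_i)&=N_0(D-\alpha_{m+1-i})-1, & \res(v)&=2D\delta\, t(v)\quad\text{for a node }v,\\
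\res(q_l)&=\delta n_l+2Da, & \res(z)&=\delta n_l+2Da+\delta N_0\quad\text{for }z\in Z_l.
\end{aligned}
\]
The escorts prefer $f$, then $K$ in its order, then the rest.
Auditor $\aud_l$ differs from them by moving $q_1,Z_1,\dots,q_{l-1},Z_{l-1}$ and $Z_l$ to just before the nodes.
The only favorite is $f$, and $\mov_1$ prefers $r_1$ to $f$ to the rest.
A \emph{regular ballot for $c$} ranks $c$ first, $f$ last, and each $p_i$ in position $m+1-i$.

A complete play of the pledge game is \emph{clean} if it leaves all guards with negative reserve, and each of its ballots
gives $0$ points to $f$, at most $\alpha_2$ points to each guard, and at least $\alpha_2$ points to everyone else.
All nodes are \emph{open} at the histories that extend to a clean play.

\begin{lemma}\label{lem:plu}
After a proper move, (P1) and (P2) hold. Moreover, $f$ wins the election if and only if $\Phi$ is false.
\end{lemma}
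\begin{proof}
Suppose that a node $v$ wins after some play of the pledge game, with all later voters in equilibrium.
Every ballot that does not rank $v$ first costs it at least $\delta$ of reserve.
Hence its final slack is non-negative. Also, since initially $\res(v)\le\delta N_0$,
at most $N_0$ middle ballots do not rank $v$ first, and the middle ballots give $f$ at most $\delta N_0$ points.
At the end of the pledge game, $f$ is not electable and all guards have negative reserve,
as otherwise $f$ or a guard would win by Lemma~\ref{lem:path}.

Choose $l$ so that no middle ballot ranks $q_l$ first, and $z\in Z_l$ that gets at least $\alpha_2$ points from every middle ballot.
At the turn of $\aud_l$ we have $\res(z)\ge2Da$. Suppose that $\res(q_l)<2Da$ at this point.
By ranking $f$ first and $q_l$ last, $\aud_l$ makes the reserves of $q_l$ and of all nodes negative, while $\res(z)\ge0$.
By Lemma~\ref{lem:path}, the winner is then in one of $q_1,Z_1,\dots,q_{l-1},Z_{l-1},Z_l$, all of which $\aud_l$ prefers to $v$.
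Hence $\res(q_l)\ge2Da$, which forces every earlier middle ballot to give $0$ points to $f$.
As the guards' reserves are negative, every ballot of the pledge game must then give the $j$ lowest scores to $f$ and the guards.
Thus the play is clean, and (P1) follows.

In a clean play, we can move any node to the top of a ballot by swapping it with the top candidate, and the play stays clean.
(An abstention can occur only if $\alpha_2=0$, and we replace it by a regular ballot.)
For (P2), it thus suffices to show that a node $v$ wins after a clean play that leaves it with non-negative slack.
Here $\res(v)\ge0$, while $f$, the guards and the other nodes are not electable.
Let all auditors and escorts cast regular ballots for $v$. No escort can do better than $v$.
At the turn of $\aud_l$, the reserves of $q_l$ and of the members of $Z_l$ lie in $[2Da,3Da]$, and those with smaller index are negative.
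So $\aud_l$ gains only by obtaining $Z_l$.
After any move of $\aud_l$ we still have $\res(q_l)\ge0$.
If $\esc_l$ now casts regular ballots for $q_l$, then $q_l$ becomes the best electable candidate for all later middle voters, and wins.
Since $\esc_l$ prefers $q_l$ to $Z_l$, the auditor cannot obtain $Z_l$. This proves (P2).

Suppose that $\Phi$ is true and $f$ wins. The openers' move is then proper.
Regular ballots of $\mov_1$ for a suitable literal make $f$ unelectable and keep all nodes open,
so they yield $r_1$ by Lemma~\ref{lem:pledge}, a contradiction.
If $\Phi$ is false, the openers and $\mov_1$ can keep $f$ electable, in which case $f$ wins by Lemma~\ref{lem:path}.
By Lemma~\ref{lem:pledge}, $\mov_1$ cannot obtain $r_1$ instead.
\end{proof}

\subsection{Veto-Like Vectors}\label{sec:veto}
Now a ballot gives \emph{penalties} $D-\alpha_i$ to the candidates in the last $j$ positions.
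Let $\Gamma$ be their sum. By rotation, $j$ ballots can give a penalty of exactly $\Gamma$ to each of $j$ candidates.
Let $\varphi$ be the total penalty of $f$, and let the \emph{depth} $d(c)$ be the total penalty of $c$ minus $DW$.
Then $c$ is alive if and only if $d(c)<\varphi$ when the closers start.

A voter can no longer single out a node for support. We therefore hide each node behind a \emph{mask}, a group of the same depth and higher priority,
and let voters support the node by penalizing its mask. Different nodes lie at different depths.
Testers force the openers to create these depths.

Number the nodes $1,\dots,k$ in list order, and let $\theta_v=T-t(v)-1$.
Put $X=kTjD\Gamma$, let $H$ be a power of $X$, and let $u$ be a power of $H$.
A quantity is \emph{negligible} if it is at most $X^{O(1)}(u/H+H^{O(1)})$.
We choose the two exponents to be constants so large that each negligible quantity below is less than $u/10$.
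A unit of weight is $u$ voters, so the pledge game has a total penalty of $B=\Gamma uT$ at its disposal.

Let $g_{2v-1}=H$, and let $g_{2v}$ be the largest multiple of $D\Gamma$ not exceeding $H^2T/\theta_v$; note that $g_{2v}\ge H^2+D+\Gamma$.
Set $\ell_t=g_1+\dots+g_t$ and $L=\ell_{2k}$.
The candidates other than $f$ form the following groups, in increasing priority:
\[
\underbrace{O,\,Q_0,\,Y_1}_{\text{tier }0},\quad
\underbrace{Q_1,\,V_1,\,Y_2}_{\text{tier }1},\quad
\underbrace{Q_2,\,Y_3}_{\text{tier }2},\quad\dots,\quad
\underbrace{Q_{2k-1},\,V_k,\,Y_{2k}}_{\text{tier }2k-1},\quad
\underbrace{Q_{2k}}_{\text{tier }2k}.
\]
Group $V_v$ represents node $v$, and $Q_{2v}$ is its mask.
Table~\ref{tab:veto} lists the middle voters. The favorites are $f$ and the groups $Y_t$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Block & Size & Preferences\\
\midrule
$\tst_t$, for $t=2k,\dots,1$ & $g_t/D$ & rest $\succ Y_{2k}\succ\dots\succ Y_{t+1}\succ f\succ Y_t\succ\dots\succ Y_1$\\
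responder & $L+\max_{t\ge1}|Q_t|g_t/\Gamma-uT$ & $f\succ\mathbf Y\succ$ rest\\
$\mov_1$ & $(w+2)u$ & $\mathbf Y\succ V_1\succ f\succ$ rest\\
other pledge blocks & $u$ times the weight & $\mathbf Y\succ f\succ$ nodes $\succ$ rest\\
chooser & $L+2jH^2$ & $\mathbf Y\succ$ nodes $\succ f\succ$ rest\\
pusher & $H^2/D$ & $\mathbf Y\succ f\succ$ rest $\succ V_1\succ\dots\succ V_k$\\
\bottomrule
\end{tabular}
\caption{The middle voters, in voting order. Here $\mathbf Y$ stands for $Y_1\succ\dots\succ Y_{2k}$.}
\label{tab:veto}
\end{table}

Let $B'$ be $B$ plus the penalty available to the chooser and the pusher.
For $t\ge1$, let $|Q_t|$ be the least multiple of $j$ with $|Q_t|(g_t-\Gamma)>B'$.
Let $|Q_0|=uT$, $|V_v|=2jN$ and $|Y_t|=jL+1$. Group $O$ contains all remaining candidates; it receives any penalties for which we name no recipient.
Up to negligible terms,
\begin{equation}\label{eq:sizes}
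|Q_t|g_t=B,\qquad \Gamma N=B,\qquad |Q_{2v}|H^2=\Gamma u\theta_v,\qquad |Q_{2v}|H=0 .
\end{equation}

The \emph{target depths} $d^*$ are $0$ on $O$, $-\Gamma$ on $Q_0$, $\ell_{t-1}$ on $Q_t$, $\ell_t-\Gamma$ on $Y_t$, and $\ell_{2v-1}$ on $V_v$.
We take $W$ divisible by $\Gamma$ and use $\sum_{c\ne f}(DW+d^*(c))/\Gamma$ openers.
They can produce the target depths with $\varphi=0$. Indeed, join each $c\neq f$ to each of the last $j$ positions by $(DW+d^*(c))/\Gamma$ edges.
For large $m$ the positions have maximum degree, so by K\H{o}nig's edge-coloring theorem the edges split into matchings, one per opener.
We also assume $m-1>\sum_cd^*(c)+\Gamma N$.

\begin{lemma}\label{lem:depths}
Suppose that $f$ wins. At the turn of $\mov_1$ in the equilibrium play, $\varphi=0$, no $Y_t$ is electable, and:
\begin{itemize}
\item[(1)] the sum of $(\ell_{t-1}-d(c))^+$ over all $t\ge1$ and all $c$ in tier $t$ is negligible;
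\item[(2)] for each $v$, more than $jN$ members of $V_v$ have depth at most $\ell_{2v-1}$, and $\sum_{c\in Q_{2v}}|d(c)-\ell_{2v-1}|$ is negligible;
\item[(3)] the sum of $(-d(c))^+$ over tier $0$ is at least $B$ minus a negligible term.
\end{itemize}
\end{lemma}
\begin{proof}
When the closers start, all $m-1$ depths are at least $\varphi$ and their sum is less than $m-1$. Hence $\varphi=0$.
If some $Y_t$ were electable at the turn of $\mov_1$, then one of these groups would win by Lemma~\ref{lem:path}.

At that turn, let $\Delta_t$ be the sum of $(\ell_t-d(c))^+$ over tiers $t,\dots,2k$. We claim that $\Delta_t\le\Gamma N$.
For $t=0$, this holds because $f$ wins. For $t\ge1$, let $\tst_t,\dots,\tst_1$ deviate by ranking $f$ last, so that $\varphi=\ell_t$.
They all place $\{f\}\cup Y_1\cup\dots\cup Y_t$ at the bottom of their preferences, so by Lemma~\ref{lem:path} the winner must still be in this set.
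Thus the middle voters from $\tst_t$ on are able to bring tiers $t,\dots,2k$ to depth $\ell_t$. As depths never decrease, the claim follows.

Let $\tau(c)$ be the tier of $c$. The total depth exceeds the total target depth by a negligible amount at most.
So \eqref{eq:sizes} gives $\sum_c(d(c)-\ell_{\tau(c)})+(2k+1)\Gamma N\le\varepsilon$ for a negligible $\varepsilon$.
Adding and subtracting $\sum_t\Delta_t$, we obtain
\[
\sum_c\Big[(d(c)-\ell_{\tau(c)})^++\sum_{t<\tau(c)}(\ell_t-d(c))^+\Big]+\sum_{t=0}^{2k}(\Gamma N-\Delta_t)\le\varepsilon .
\]
All terms are non-negative. This proves (1) and, since depths are integers, the first part of (2).
It also shows that $\Delta_t\ge B-\varepsilon$, and that the tiers above $t$ contribute at most $\varepsilon$ to $\Delta_t$. This proves (3).
For $t=2v$, the contribution of $Y_{t+1}$ is negligible by (1), so $Q_t$ contributes $|Q_t|g_t$ up to a negligible term.
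The depths in $Q_t$ leave $[\ell_{t-1},\ell_t]$ by at most $\varepsilon$ in total, and the second part of (2) follows.
\end{proof}

Call a member of $Q_{2v}$ \emph{finished} if its depth is at least $\ell_{2v-1}+H^2+D$.
In the pledge game, a penalty given to a member of $Q_{2v}$ \emph{counts} if, before that ballot, this member is unfinished or fewer than $j$ members are unfinished.
Let $y_v$ be the total of these penalties divided by $\Gamma u$.
Note that a voter can always make her entire penalty count for a node of her choice.
Node $v$ is \emph{open} if $\varphi\le\ell_{2v-1}$.

\begin{lemma}\label{lem:mask}
Suppose that statement (2) of Lemma~\ref{lem:depths} holds at the turn of $\mov_1$, and that after its move
\begin{equation}\label{eq:normal}
d(c)\ge\ell_{t-1}\text{ on tier $t$, for all $t\ge1$},\qquad d(c)\ge\ell_t-\Gamma\text{ on $Y_t$, for all $t\ge2$}.
\end{equation}
Then (P1) holds. If no $Y_t$ is electable, then so does (P2).
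\end{lemma}
\begin{proof}
In every continuation, each $V_v$ keeps a member of depth at most $\ell_{2v-1}$.
If an earlier node wins, then this member is not alive, so $v$ is open throughout.

Suppose that $V_v$ wins, and let $\varphi$ be taken at the pusher's turn.
By the pusher's preferences, each of its moves elects some $V_{v'}$ with $v'\ge v$.
Consider the moves that penalize only $f$ and $O$ and raise $\varphi$ by $iD$, where $0\le i\le H^2/D$.
The move with $i=0$ shows that $\varphi>\ell_{2v-2}$. Take the least $i$ with $\varphi+iD\ge\ell_{2v-2}+H^2$.
If $i>0$, then $\varphi+iD\le\ell_{2v}$, so this move elects $V_v$ and leaves no member of $Q_{2v}$ alive.
If $i=0$, we use the actual move instead. In both cases, all of $Q_{2v}$ has depth at least $\ell_{2v-1}+H^2-H$ when the closers start.
The initial deviations of $Q_{2v}$ and the penalties of the chooser and pusher are negligible, so \eqref{eq:sizes} gives $y_v\ge\theta_v-1$.
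Thus $v$ has not expired, and (P1) holds.

For (P2), make the required pledges with ballots that count in full. They leave $\varphi$ unchanged.
While at least $j$ members of $Q_{2v}$ are unfinished, the counted total is at most $|Q_{2v}|(H^2+2D)$ plus a negligible term.
So if $y_v\ge\theta_v+1$, fewer than $j$ members are unfinished.
The chooser can finish them and move $\varphi$ into $(\ell_{2v-1},\ell_{2v-1}+D]$.
Whatever the pusher does, a member of $V_v$ is then alive, and by \eqref{eq:normal} no candidate of higher priority is.
The other nodes have expired and no $Y_t$ is electable, so the chooser can do no better than $V_v$.
\end{proof}

\begin{lemma}\label{lem:vetolike}
Candidate $f$ wins the election if and only if $\Phi$ is false.
\end{lemma}
\begin{proof}
Suppose that $\Phi$ is true and $f$ wins. By Lemma~\ref{lem:depths}(1), $\mov_1$ can establish \eqref{eq:normal} with $2u$ ballots.
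With its other ballots it pledges $w$ to a suitable literal. By Lemma~\ref{lem:depths}(3), $f$ is then no longer electable.
Lemmas~\ref{lem:mask} and~\ref{lem:pledge} show that $\mov_1$ obtains $V_1$, a contradiction.

Now let $\Phi$ be false. Let the openers produce the target depths, and let the testers and the responder penalize only $O$.
No $Y_t$ is then electable, since this would require a penalty of more than $B'$ on $Q_t$.
The blocks of the pledge game can bring $Q_0$ to depth $0$. If they do, all nodes expire, and $f$ is the best outcome available to the chooser and to the pusher.
So $\mov_1$ can obtain $f$, and by Lemmas~\ref{lem:mask} and~\ref{lem:pledge} it cannot obtain $V_1$. The responder likes $f$ best.

It remains to consider a deviation by $\tst_t$.
After any moves of $\tst_t,\dots,\tst_1$, we have $\varphi\le\ell_t$, and some member of $Y_t$ still has depth $\ell_t-\Gamma$.
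The responder can move $\varphi$ into $(\ell_t-D,\ell_t]$ and, together with the pledge blocks, bring $Q_t$ to depth at least $\ell_t$.
This makes $Y_t$ electable after its move, so by Lemma~\ref{lem:path} it can obtain one of $Y_1,\dots,Y_t$.
The winner is therefore in $\{f\}\cup Y_1\cup\dots\cup Y_t$, and $\tst_t$ does not gain.
\end{proof}

\section{Borda-Like Vectors}\label{sec:borda}
Here one ballot may support many nodes at once, so a voter could record both truth values of a variable at no cost.
We therefore need a different game, in which every record can be audited.

\subsection{The Audit Game}
Consider the following tree. Its root is $f$, whose only child is $r_1$.
The children of $r_i$ are listed as follows. First comes $r_{i+1}$ or, if $i=\nu$, a leaf for each clause, which \emph{reads} the literals of that clause.
Then come the \emph{audits} of $r_i$. For each $l\le i$ there is an audit with two leaf children, reading $x_l$ and $\overline x_l$ respectively.
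For each literal $\lambda$ of a variable $x_l$ with $l>i$ there is an audit with one leaf child, reading $\lambda$.

The $k$ vertices other than $f$ are \emph{pointers}, and the \emph{nodes} are now the pointers and the literals.
Number the vertices $0,\dots,k$ in preorder, visiting children in \emph{reverse} list order, and number the literals $k+1,\dots,k+2\nu$.
We identify $f$ and the nodes with their numbers. The \emph{default order} prefers smaller numbers.
There are $J=2k+2\nu+2$ blocks. Put $Z=100J$, $U=Z^7$ and $n_i=\nu-i+1$.
\begin{itemize}
\item Each pointer $v$ has an \emph{owner} $\own_v$, which uses the default order with $v$ moved to just before its parent.
The owners vote in preorder, visiting children in list order. Thus an owner after $\own_v$ belongs to a descendant of $v$ or to a pointer smaller than $v$.
The weight of $\own_v$ is $Z^5$ plus an \emph{allowance}.
The allowance is $Z^{11}$ for $r_i$ and $0$ for a leaf. For an audit of $r_i$ concerning $x_l$, it is $n_iU$ if $l<i$ and $2n_iU$ otherwise.
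\item An \emph{inspector} of weight $Z^8$ votes right after $\own_{r_1}$. It prefers $r_1$ to the literals, these to $f$, and $f$ to the other pointers.
\item After the owners come \emph{readers} $\rd_\lambda$ of weight $2Z^2$, in decreasing order of $\lambda$.
Reader $\rd_\lambda$ prefers $f$ and the pointers that do not read $\lambda$, then $\lambda$, then the leaves that read $\lambda$, then the other literals, each part in default order.
\item Last come \emph{sweepers} $\sw_0,\dots,\sw_k$ of weight $Z^3$.
Sweeper $\sw_t$ has the order $t+1,\dots,k,t,t-1,\dots,0$, followed by the literals in default order.
Let $s_v=(k-v+1)Z^3$ be the total weight of $\sw_v,\dots,\sw_k$.
\end{itemize}

Our election will give each node $c$ a \emph{distance} $d_c$ at each history, and will declare some complete plays \emph{viable}.
A history is viable if it extends to a viable play.
A viable play elects the largest node with negative final distance, or $f$ if there is none.
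Any other play elects a candidate that all $J$ blocks like less than $f$ and all nodes. Moreover:
\begin{itemize}
\item[(T1)] In a viable play, a block of weight $\omega$ decreases each distance by an amount in $[-1,\omega+1]$.
\item[(T2)] Take a viable play and, for each block from some point on, non-negative integers $z_c$ with sum at most its weight.
The moves of these blocks can be changed, keeping the play viable, so that each decreases $d_c$ by an amount in $[z_c-1,z_c+1]$,
and by no more than before if $z_c=0$.
\end{itemize}
We assume until Lemma~\ref{lem:root} that, after $\own_{r_1}$ moves, all other pointers have distance at most $2Z^4$.

Moves given by (T2) with $z=0$ are called \emph{quiet}.
For a viable history $h$, let $\low(h)$ be the smallest winner of a viable continuation.
It is attained by a quiet continuation, so it is not a node with $d_c>J$.
A node is \emph{safe} if its final distance is negative in every viable continuation; $d_c<-J$ suffices.
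A history $h$ just after $\own_v$ is \emph{ready for $v$} if $v$ is safe, $\low(h)=v$, and $d_p\ge s_v+Z^3/2$ for all pointers $p>v$.
A block \emph{marks} a literal $\lambda$ by using $z_\lambda=\lfloor d_\lambda-Z^2\rfloor^+$ in (T2).
From then on, $d_\lambda\le Z^2+J+2$ in every viable play.

\begin{lemma}\label{lem:ready}
Let $h$ be ready for $v$. Then $\win(h)=v$ in each of the following cases:
\begin{itemize}
\item[(1)] $v$ is a leaf, and every literal it reads has distance more than $3Z^2$;
\item[(2)] $v$ is not a leaf, and no owner of a child $v'$ of $v$ can obtain $v'$ after quiet moves from $h$.
\end{itemize}
\end{lemma}
\begin{proof}
Follow a quiet continuation that elects $v$. As $v$ is safe, a block gains only by obtaining a larger node that it prefers to $v$.
The owner of a child prefers only that child. Sweepers $\sw_v,\dots,\sw_k$ prefer only pointers $p>v$, and lack the weight to elect one.
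The only other blocks to consider are the readers of the literals that $v$ reads. Such a reader $\rd_\lambda$ needs $\lambda$ or a pointer $p>v$.

After any viable move of $\rd_\lambda$ we have $d_\lambda>J$.
If $\lambda$ then won, making the rest of the equilibrium play quiet would elect a node smaller than $\lambda$.
All later blocks prefer the nodes smaller than $\lambda$ to the other nodes, so this contradicts Lemma~\ref{lem:path}.

Finally, let $h'$ be any viable history after the readers that follows this deviation. There $d_p\ge s_v+Z^3/4$ for all pointers $p>v$.
Let $\sw_0,\dots,\sw_{v-1}$ follow a quiet continuation that attains $\low(h')$.
Afterwards no pointer $p>v$ is electable, and the remaining sweepers rank $v$ and the literals in default order, so $\low(h')$ wins.
This is the best possible outcome for $\sw_0,\dots,\sw_{v-1}$. Hence $\win(h')=\low(h')$, which is not a pointer larger than $v$.
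\end{proof}

\begin{lemma}\label{lem:wins}
Suppose that a vertex $v$ wins from a history that precedes the readers and the owners of the children of $v$.
Then the following hold along the equilibrium play.
\begin{itemize}
\item[(1)] Until $\sw_v$ moves, $d_p\ge s_v-Z^3/4$ for all pointers $p>v$.
\item[(2)] If $v$ is a leaf, then it reads no literal that an owner has marked.
\item[(3)] The owner of each child $v'$ can move to a history that is ready for $v'$, while marking any literals that its allowance permits. Node $v'$ does not win from there.
\end{itemize}
In (3) we require $v\ne f$.
\end{lemma}
\begin{proof}
In the equilibrium play, no node larger than $v$ ends with negative distance. We apply (T2) to this play.
If (1) fails for $p$, then $\sw_v,\dots,\sw_k$ can elect $p$ by spending their weight on it.
They all prefer the pointers larger than $v$ to the other nodes and $f$, so this contradicts Lemma~\ref{lem:path}.
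If $v$ reads a marked literal $\lambda$, then $\rd_\lambda$ can reach a history where $\lambda$ is safe and $\low=\lambda$.
There $\lambda$ wins by Lemma~\ref{lem:path}, which proves (2).
For (3), the owner spends $Z^5$ on $v'$, making it safe. Any literal on which it spends weight keeps a distance above $J$, so $\low=v'$.
The bound on the pointers follows from (1) and $s_{v'}\le s_v-Z^3$. As the owner prefers $v'$ to $v$, this move cannot yield $v'$.
\end{proof}

An assignment to $x_1,\dots,x_i$ is \emph{recorded} if its true literals have been marked,
the false literals of $x_1,\dots,x_{i-1}$ have distance at least $(n_i+\frac12)U$,
and all remaining literals have distance at least $(2n_i+\frac12)U$.

\begin{lemma}\label{lem:audit}
For each $i\in\{1,\dots,\nu\}$ the following hold.
\begin{itemize}
\item[(A$_i$)] If $h$ is ready for $r_i$ and a good assignment to $x_1,\dots,x_i$ is recorded, then $\win(h)=r_i$.
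\item[(B$_i$)] Suppose that the true literals of an assignment to $x_1,\dots,x_{i-1}$ have been marked,
and $r_i$ wins from a history that precedes the owners of its children. Then this assignment has a good extension to $x_i$.
\end{itemize}
\end{lemma}
\begin{proof}
We use backward induction on $i$. For (A$_i$), we check the condition of Lemma~\ref{lem:ready}(2).
A clause leaf cannot win by Lemma~\ref{lem:wins}(2), and $r_{i+1}$ cannot win by (B$_{i+1}$).
An audit with allowance $A$ has a leaf whose literal has distance at least $A+U/2$ at $h$.
After quiet moves and the moves of the owners of the audit and its leaves, this distance still exceeds $3Z^2$.
If the audit won, Lemma~\ref{lem:wins}(3) would contradict Lemma~\ref{lem:ready}(1) for this leaf.

For (B$_i$), follow the equilibrium play.
The owner of an audit of $r_i$ cannot afford to mark all literals read by its leaves.
Otherwise, the audit would win by Lemmas~\ref{lem:ready}(2) and~\ref{lem:wins}(2), contradicting Lemma~\ref{lem:wins}(3).
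By (T1), at every point up to that owner's turn, the sum of $d_\lambda^+$ over these literals is at least its allowance minus $U/8$.

Consider the turn of the first audit of $r_i$. Some literal of $x_i$ has distance at least $(n_i-\frac1{16})U$ there; extend the assignment by making it false.
Up to that turn, all false literals have distance at least $(n_i-\frac14)U$,
and all literals of later variables have distance at least $(2n_i-\frac14)U$.
If $i=\nu$, the leaf of an unsatisfied clause would contradict Lemmas~\ref{lem:wins}(3) and~\ref{lem:ready}(1).
If $i<\nu$ and the extension is not good, then it has a good extension to $x_{i+1}$.
Since $n_{i+1}=n_i-1$, the owner of $r_{i+1}$ records the latter by marking the true literals of $x_i$ and $x_{i+1}$.
Its allowance suffices, as all distances in our applications are at most $2Z^{10}$.
Then (A$_{i+1}$) contradicts Lemma~\ref{lem:wins}(3).
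\end{proof}

The \emph{target distances} are $Z^9$ for $r_1$ and the literals, and $Z^4$ for the other pointers. Their sum is at most $Z^{10}/2$.

\begin{lemma}\label{lem:root}
\begin{itemize}
\item[(1)] If $\Phi$ is true and initially $\sum_c d_c^+\le Z^{10}$, then $f$ does not win the audit game.
\item[(2)] If $\Phi$ is false and some viable play has the target distances throughout, then $f$ wins it.
\end{itemize}
\end{lemma}
\begin{proof}
For (1), suppose that $f$ wins. Initially, all pointers have distance at least $s_0-Z^3/4$ by Lemma~\ref{lem:wins}(1), whose proof needs no upper bound on distances.
All literals have distance at least $Z^8-3J$, or else the inspector could make one safe and thereby obtain a literal.
Using (T2), $\own_{r_1}$ can make $r_1$ safe, spend $\lfloor d_p-Z^4\rfloor^+$ on every other pointer $p$, and mark the true literal of a good assignment to $x_1$.
The resulting history is ready for $r_1$, so $r_1$ wins by (A$_1$), a contradiction.

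For (2), follow the given play. The sweepers cannot make any distance negative, and no block can obtain $r_1$ before the owners of its children move, by (B$_1$).
If the inspector makes any viable move and the remaining owners move quietly, then no literal is electable.
The owners prefer $f$ and all pointers to the literals, so by Lemma~\ref{lem:path} the inspector cannot obtain a literal.
Hence neither $\own_{r_1}$ nor the inspector gains, and the other owners and the readers prefer $f$ to all nodes.
\end{proof}

\subsection{Candidates, Voters, and Preferences}
Let $\eta=Z^{-12}$. Suppose that there are positions $3\le a<b<m$ with
\begin{equation}\label{eq:window}
b-a+1=2(k+2\nu),\qquad \rho:=\alpha_2-\alpha_b>0,\qquad \alpha_a-\alpha_b\le\eta\rho ;
\end{equation}
we find them in Section~\ref{sec:together}.
We will force the voters to rank $f$ first and to fill the positions after $b$ with guards.
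A voter can then help a node by ranking it second, but can hardly hurt it.

The candidates are $f$, the nodes, $\pi=m-b$ \emph{guards} $p_1,\dots,p_\pi$, and a group $S$ of all the others.
In decreasing priority, they are $S$, then $p_1,\dots,p_\pi$, then the nodes from largest to smallest, and then $f$.
The \emph{standard ballot} ranks $f$, then $S$, then the nodes, and then $p_\pi,\dots,p_1$.
Let $G=\sum_i(D-\alpha_i)$, $M=(m-1)G\alpha_2$ and $u=8\pi D^2M$.

All middle voters like $S$ best, so we omit it from their preferences.
For $i=1,\dots,\pi$, there is a \emph{tester} $\tst_i$ of $2Z^{10}u$ voters, followed by a \emph{responder} $\rsp_i$ of $M$ voters:
\[
\begin{aligned}
\tst_i&:\quad \text{nodes}\succ p_\pi\succ\dots\succ p_{i+1}\succ f\succ p_i\succ\dots\succ p_1,\\
\rsp_i&:\quad f\succ p_i\succ\text{nodes}\succ p_\pi\succ\dots\succ p_{i+1}\succ p_{i-1}\succ\dots\succ p_1 .
\end{aligned}
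\]
Then comes the audit game, with $u$ voters per unit of weight. Its blocks place $p_\pi\succ\dots\succ p_1$ at the bottom.

The \emph{surplus} of $c$ is the level it would have at the closers' turn if all remaining middle ballots were standard.
For each final segment of the standard ballot not containing $f$, the total surplus never increases.
The distance of a node is its surplus divided by $u\rho$, and a play is viable if no guard is alive.

In the \emph{target state}, the members of $S$ have level $DN$, the guards have surplus $0$, and the nodes have the target distances.
All these levels are multiples of $M$, so their average $\bar e$ is a multiple of $G\alpha_2$.
A \emph{round} of $m-1$ ballots that rank $f$ first and rotate the others increases every level by $G$.
Swapping the second and last candidates in one ballot of a round transfers $\alpha_2$ between two candidates of our choice.
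We take $W$ to be a sufficiently large multiple of $G$, of polynomial size, and use as many openers as there are ballots in $(DW+\bar e)/G$ rounds.
They can produce the target state, and no move of theirs gives a larger sum of levels.

\begin{lemma}\label{lem:guards}
Suppose that $f$ wins. After the openers' equilibrium move, no member of $S$ can become alive.
At the start of the audit game in the equilibrium play, the guards have total surplus at most $2\pi DM$, and the distances sum to at most $Z^{10}/2$.
\end{lemma}
\begin{proof}
If a member of $S$ had level below $DN$ after the openers, the middle voters could make it alive, and $S$ would win by Lemma~\ref{lem:path}.
This proves the first claim. It also shows that the nodes and guards have total surplus at most $u\rho Z^{10}/2$.
As $f$ wins, the total surplus of the guards is non-negative throughout, which gives the bound on the distances.

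It remains to show that $p_i$ has surplus below $2DM$ at the turn of $\tst_i$.
Indeed, it then follows by induction that $p_1,\dots,p_i$ have total surplus at most $2iDM$ from that turn on.
Suppose that the surplus of $p_i$ is at least $2DM$.
To \emph{compress} a ballot, rank $f$ first, put $p_1,\dots,p_{i-1}$ in the last $i-1$ positions in their existing relative order (any order for an abstention), and put $p_i$ just above them.
Compression does not decrease the levels of $p_1,\dots,p_{i-1}$, and a compressed ballot preserves the surplus of $p_i$.

Let $\tst_i$ compress its equilibrium ballots and rank $r_1$ second in all of them.
Each such ballot decreases the total surplus of the nodes and guards by at least $\alpha_2-\alpha_a\ge\rho/2$, so $f$ is no longer electable.
The later middle voters can keep $p_1,\dots,p_{i-1}$ from being alive by compressing their equilibrium ballots.
By Lemma~\ref{lem:path}, none of these guards wins.
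If $p_i$ won, compressing the middle ballots after $\rsp_i$ in the new equilibrium play would leave none of $p_1,\dots,p_i$ alive,
since $\rsp_i$ changes a surplus by at most $2DM$. This contradicts Lemma~\ref{lem:path}.
So $\tst_i$ obtains a candidate that it prefers to $f$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:borda}
Candidate $f$ wins the election if and only if $\Phi$ is false.
\end{lemma}
\begin{proof}
We first verify (T1) and (T2), assuming that the guards start the audit game with total surplus at most $2\pi DM$.
In a viable play, at most $2\pi DM$ ballots decrease this total, and together they change each distance by at most $1/2$.
Every other ballot gives $D$ points to $f$ and the $\pi$ lowest scores to the guards.
It therefore decreases the surplus of each node by an amount in $[-\eta\rho,\rho]$.
As all weights are at most $1/(2\eta)$, (T1) follows.

For (T2), replace abstentions by standard ballots, move $f$ to the top of each ballot,
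and swap every node ranked before position $a$ with a member of $S$ in position $a$ or later.
By \eqref{eq:window}, there are enough such members. No level of a node or guard decreases.
Then, within each block, assign $z_cu$ ballots to each node $c$, and in these swap $c$ with the candidate in second position.
That candidate is not a node, and it moves down, so the play stays viable.
A ballot assigned to $c$ decreases the surplus of $c$ by an amount in $[(1-\eta)\rho,\rho]$, and any other ballot decreases it by at most $\eta\rho$.
Together with the bounds in the previous paragraph, this gives (T2).

Suppose that $f$ wins. By Lemma~\ref{lem:guards}, (T1) and (T2) hold and the initial distances sum to at most $Z^{10}/2$.
Each of them is at least $-J$, since no node is alive. So $\Phi$ is false by Lemma~\ref{lem:root}(1).

Conversely, let $\Phi$ be false. Let the openers produce the target state, and let the testers and responders cast standard ballots.
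Then $f$ wins by Lemma~\ref{lem:root}(2), and only a tester $\tst_i$ might want to deviate.
If its move gives $p_1,\dots,p_{i'}$ negative total surplus for some $i'\le i$, then one of these guards wins.
Otherwise, $p_1,\dots,p_i$ all still have surplus $0$.
In this case, $\rsp_i$ can cast standard ballots with $p_i$ swapped into second position.
One of $p_1,\dots,p_i$ then wins, and by Lemma~\ref{lem:path} it is $p_i$. So $\rsp_i$ obtains $f$ or $p_i$.
In neither case does $\tst_i$ gain.
\end{proof}

\section{Putting It All Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Propositions~\ref{prop:in} and~\ref{prop:veto}, only hardness remains.
Given $\Phi$, compute $Z$ as in Section~\ref{sec:borda}. By padding $\Phi$, we may assume that $Z$ exceeds any given constant.
Let $j=Z^{14}$ and $m=j^C$, where $C$ is a large constant that depends only on $\kappa$, and compute the vector for $m$ candidates.

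Suppose that $\alpha_2=\alpha_{m-j}$. Then there are at most $j+2$ distinct scores, so $D\le(j+2)^\kappa$.
The constructions of Sections~\ref{sec:plu} and~\ref{sec:veto} need $m$ to exceed a fixed polynomial in $\nu,\mu,j$ and $D$, and our choice of $C$ ensures this.
We apply Lemma~\ref{lem:plu} if $\alpha_1>\alpha_2$, and Lemma~\ref{lem:vetolike} otherwise.

Suppose that $\alpha_2>\alpha_{m-j}$. Positions $m-j,\dots,m-1$ contain $Z^{13}$ disjoint intervals of length $2(k+2\nu)$.
If none of them satisfied \eqref{eq:window}, then $\alpha_2-\alpha_i$ would grow by a factor of at least $1+\eta$ across each.
This would give $D\ge(1+\eta)^{Z^{13}}\ge2^Z>m^\kappa$, which is impossible. So Lemma~\ref{lem:borda} applies.

In all cases we construct, in polynomial time, an election that $f$ wins if and only if $\Phi$ is false.
Since $\PSPACE$ is closed under complement, the theorem follows.
\end{proof}

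The last construction also handles Approval voting, where a ballot gives one point to each member of an arbitrary set of candidates.

\begin{proposition}
With a given tie-breaking order, deciding whether a designated candidate is the SPNE winner of sequential Approval voting is $\PSPACE$-complete.
\end{proposition}
\begin{proof}
Membership follows as in Proposition~\ref{prop:in}. Lemma~\ref{lem:closers} holds with $D=1$, as the closers can approve only $c$.
Use the election of Section~\ref{sec:borda} with $S=\varnothing$ and $D=\rho=\pi=M=1$, and let the standard ballot approve only $f$.
Now no individual surplus can increase.
With $W-N+uZ^9$ openers, the target state can be produced and every distance is at most $Z^9$, so $\sum_cd_c^+\le Z^{10}$.
The tester can make $f$ unelectable, without changing the surplus of $p_1$, by approving $f$ and $r_1$.
If that surplus is at least $2$, the voters after the responder then avoid $p_1$, and the tester gains. So it is below $2$ whenever $f$ wins.
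Every ballot that preserves it approves $f$, which gives (T1), and ballots approving $f$ and at most one node give (T2).
In the target state, the responder can obtain $p_1$ by approving it, so the tester gains nothing by deviating.
Lemma~\ref{lem:root} completes the proof.
\end{proof}

Two assumptions limit the scope of our results.
Ties are broken by a fixed order, so we do not address the model with uniformly random tie-breaking in which \citet{DE10} state their conjecture.
Also, our reductions use exact arithmetic with small integers, so they do not cover rules that are not moderate, such as the harmonic rule with scores proportional to $1,\frac12,\dots,\frac1m$.
We do not know whether any such rule, or any Condorcet-consistent rule, has equilibrium winners that are easy to compute.

\begin{thebibliography}{9}
\bibitem[Babichenko et~al.(2018)]{BDT18}
Y.~Babichenko, O.~Dean, and M.~Tennenholtz.
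Paradoxes in sequential voting. arXiv:1807.03979, 2018.

\bibitem[Betzler and Dorn(2010)]{BD10}
N.~Betzler and B.~Dorn.
Towards a dichotomy for the Possible Winner problem in elections based on scoring rules.
\emph{Journal of Computer and System Sciences}, 76(8):812--836, 2010.

\bibitem[Desmedt and Elkind(2010)]{DE10}
Y.~Desmedt and E.~Elkind.
Equilibria of plurality voting with abstentions.
In \emph{Proceedings of the 11th ACM Conference on Electronic Commerce}, pages 347--356, 2010.

\bibitem[Elkind(2026)]{E26}
E.~Elkind.
Subgame-perfect Nash equilibria of Plurality voting with abstention: a PSPACE-completeness result for restricted ballots.
arXiv:2609.24292, 2026.

\bibitem[Hemaspaandra et~al.(2014)]{HHR14}
E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe.
The complexity of online manipulation of sequential elections.
\emph{Journal of Computer and System Sciences}, 80(4):697--710, 2014.

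\bibitem[Moulin(1981)]{M81}
H.~Moulin.
Prudence versus sophistication in voting strategy.
\emph{Journal of Economic Theory}, 24(3):398--412, 1981.

\bibitem[Mueller(1978)]{M78}
D.~C. Mueller.
Voting by veto.
\emph{Journal of Public Economics}, 10(1):57--75, 1978.

\bibitem[Stockmeyer and Meyer(1973)]{SM73}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proceedings of the 5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem[Xia and Conitzer(2010)]{XC10}
L.~Xia and V.~Conitzer.
Stackelberg voting games: computational aspects and paradoxes.
In \emph{Proceedings of the 24th AAAI Conference on Artificial Intelligence}, pages 921--926, 2010.
\end{thebibliography}
\end{document}
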